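# CROSS-VALIDATION AND THE ORACLE PROPERTY IN SPARSE VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The one-step group SCAD estimator of Noh and Park (2010) is tuned by a ridge-type formula, ACV, that was introduced as a cheap substitute for leave-one-subject-out cross-validation. We ask whether the two criteria select the same covariates, and find that the substitute is the better selector. With sparse longitudinal data, minimizing ACV over all values of the regularization parameter gives the oracle property, with no incoherence condition on the covariates. With serially correlated errors, ACV is selection consistent if and only if the number of measurements per subject is of smaller order than the number of knots. Exact cross-validation is inconsistent even with sparse data. Its probability of finding the true model tends to $\Phi(1)\approx0.84$ over a broad class of designs and error distributions. If the ridge matrix in ACV is adjusted to reproduce the estimator exactly, the limit falls to $1/2$.

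*Key words and phrases:* Approximate cross-validation, longitudinal data, one-step gSCAD, oracle property, tuning parameter selection.

## 1. Introduction

In a longitudinal study, a response and an $L$-vector of covariates are recorded for subject $i=1,\ldots,n$ at times $t_{ij}$, $j=1,\ldots,n_i$. Effects that change over the course of the study are commonly described by the model
$$Y_{ij}=\mathbf X_i(t_{ij})^\top\boldsymbol\beta(t_{ij})+\epsilon_{ij}.\tag{1.1}$$
Once each $\beta_l$ is expanded in $K$ spline functions, selecting covariates amounts to selecting groups of coefficients.

Wang, Li and Huang (2008) used the group SCAD (gSCAD) penalty for this purpose. Noh and Park (2010) linearized it, following Zou and Li (2008), and proved the oracle property of the resulting one-step estimator for suitable deterministic regularization parameters $\lambda\to0$. In practice they chose $(K,\lambda)$ by an approximation, ACV, to the leave-one-subject-out cross-validation (CV) of Rice and Silverman (1991). The approximation replaces the estimator by a ridge regression whose ridge matrix is evaluated at the *initial* estimator.

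Earlier work does not tell us what ACV or CV selects. In parametric models, prediction-based tuning overfits with positive probability; see Shao (1993), Leng, Lin and Wahba (2006), and Wang, Li and Tsai (2007). Consistency results for varying coefficient models have accordingly used BIC-type criteria (Wang and Xia (2009), Lian (2012)). On the other hand, AIC can be consistent among unpenalized fits when each variable carries many parameters (Yanagihara, Wakaki and Fujikoshi (2015)). That argument does not apply along a penalized path, where a group can enter with an arbitrarily small coefficient.

Xu and Huang (2012) proved loss optimality of CV for longitudinal data under quadratic penalties. Wilson, Kasy and Mackey (2020), Bellec (2025), and Lin et al. (2026) bounded the error of Newton-type approximations to CV, the last two in settings that include the group lasso. These results concern prediction error and do not determine the selected model.

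In this paper we determine the selected model. For sparse data, ACV gives the oracle property although the $\lambda$ it selects does not tend to zero, and we find the sampling frequency at which this breaks down. Exact CV is inconsistent, and we obtain its limiting probability of correct selection.

Section 2 defines the criteria and Section 3 states the results. Section 4 illustrates them, Section 5 discusses extensions, and Section 6 contains the proofs.

## 2. One-step gSCAD and Its Tuning

### 2.1. The estimator

Let time range over $[0,1]$. Consider the $K$-dimensional space of splines of a fixed degree with equally spaced knots, and let $B(t)\in\mathbb R^K$ be an orthonormal basis of it. We write $\|\cdot\|$ for the Euclidean, operator and $L_2$-norms, so that $\|B^\top\gamma_l\|=\|\gamma_l\|$. Put $U_{ij}=\mathbf X_i(t_{ij})\otimes B(t_{ij})$, let $U_i$ have rows $U_{ij}^\top$, and let $Y_i=(Y_{i1},\ldots,Y_{in_i})^\top$.

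Given weights $w_i>0$, let $\hat\gamma^0$ minimize $\sum_iw_i\|Y_i-U_i\gamma\|^2$. The one-step estimator $\hat\gamma$ minimizes
$$\sum_{i=1}^nw_i\|Y_i-U_i\gamma\|^2+\sum_{l=1}^Lp'_\lambda(\|\hat\gamma_l^0\|)\|\gamma_l\|,\qquad p'_\lambda(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\},\tag{2.1}$$
where $a>2$ is fixed (Fan and Li (2001)). We set $\hat\beta_l=B^\top\hat\gamma_l$.

### 2.2. Cross-validatory criteria

The exact criterion is
$$CV=\sum_iw_i\|Y_i-U_i\hat\gamma^{(-i)}\|^2,$$
where $\hat\gamma^{(-i)}$ is computed with the $i$th summand removed at both stages. We write $CV_0$ for the version that keeps the full-sample $\hat\gamma^0$ in the penalty.

The criterion of Noh and Park (2010) is
$$ACV=\sum_iw_i\|(I-w_iU_iQU_i^\top)^{-1}(Y_i-U_i\hat\gamma)\|^2,\qquad Q=\Big(\sum_iw_iU_i^\top U_i+\Sigma\Big)^{-1},$$
where $\Sigma=\mathrm{diag}(\Sigma_lI_K)$ and $\Sigma_l=p'_\lambda(\|\hat\gamma_l^0\|)/\|\hat\gamma_l^0\|$.

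Ridge regression with this $\Sigma$ does not reproduce $\hat\gamma$. It does so if one deletes the blocks with $\hat\gamma_l=0$ and takes $\Sigma_l=p'_\lambda(\|\hat\gamma_l^0\|)/(2\|\hat\gamma_l\|)$ for the others. This is the usual local quadratic approximation at the final estimate, and we call the resulting criterion $ACV^*$.

## 3. Selection Properties

The functions $\beta_l$ are fixed, with $\|\beta_l\|>0$ for $l\le s$ and $\beta_l\equiv0$ for $l>s$, where $1\le s<L$. Put $\beta_{\min}=\min_{l\le s}\|\beta_l\|$. Let $\hat{\boldsymbol\beta}^{or}$ be the least squares estimator that uses only the first $s$ covariates. Let $\mathcal C$ be the event that the tuned estimator has $\{l:\hat\beta_l\ne0\}=\{1,\ldots,s\}$.

Write $\rho$ for the largest sup-norm distance of a $\beta_l$ from the spline space, and put $N=(\sum_in_iw_i^2)^{-1}$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $K$ or $\lambda$. The assumptions are as follows.

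(A1) The $t_{ij}$ are i.i.d. with a positive Lipschitz density $f$.

(A2) The $\mathbf X_i$ are i.i.d., measurable and uniformly bounded. The matrix $\Gamma(t)=E\mathbf X(t)\mathbf X(t)^\top$ is Lipschitz and positive definite.

(A3) $\epsilon_{ij}=Z_i(t_{ij})+\nu_{ij}$, where the $Z_i$ are i.i.d. measurable processes and the $\nu_{ij}$ are i.i.d. Both have mean zero and uniformly bounded fourth moments, and $\sigma^2(t)=EZ(t)^2+E\nu^2$ is positive and Lipschitz. The families $\{t_{ij}\}$, $\{\mathbf X_i\}$, $\{Z_i\}$, $\{\nu_{ij}\}$ are independent.

(A4) The $n_i$ and $w_i$ are deterministic with $\sum_in_iw_i=1$. For some $m=m_n$, we have $1\le n_i\le m$ and $c\le nmw_i\le C$.

(A5) $K\to\infty$, $K^2/n\to0$, and $N\rho^2\le C(K+m)$.

Under (A4), $N\asymp nm\asymp\sum_in_i$. Both usual weighting schemes, $w_i=(nn_i)^{-1}$ and $w_i=(\sum n_i)^{-1}$, qualify when the $n_i$ are of the same order. The last part of (A5) says that the squared bias is at most of the order of the variance bound $K/N+1/n$.

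**Theorem 3.1.** *Assume* (A1)–(A4). *Let $\mathcal K_n$ be a set of dimensions over which* (A5) *holds uniformly and*
$$\sum_{K\in\mathcal K_n}\Big(\frac{m^2}{K^2}+\frac{K^2}{n}\Big)\to0.\tag{3.1}$$
*Let $(\hat K,\hat\lambda)$ minimize $ACV$ over $\mathcal K_n\times[0,\infty)$, and put $\lambda^\circ=\min_{l\le s}\|\hat\gamma^0_l\|/a$. Then, with probability tending to one,*

(a) *$\mathcal C$ occurs;*

(b) *$0\le\hat\lambda-\lambda^\circ\le C\hat K(nN)^{-1/2}$ and $\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^{or}\|\le C\hat K(nN)^{-1/2}$, all estimators being computed with $\hat K$.*

Thus the tuned estimator is within $o_p(N^{-1/2})$ of the oracle estimator. Moreover $\hat\lambda\to\beta_{\min}/a>0$ in probability, so ACV operates outside the range covered by Theorem 3.1 of Noh and Park (2010). For bounded $m$, cubic splines, and $\beta_l$ with bounded second derivatives, $\mathcal K_n$ may contain all integers between $cn^{1/5}$ and $n^{3/10}$.

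For a single $K$, (3.1) adds only $m/K\to0$ to (A5). This condition is sharp.

**Theorem 3.2.** *Assume* (A1)–(A5) *and $\int EZ(t)^2dt>0$. Let $K$ be deterministic and let $\hat\lambda$ minimize $ACV$ over $[0,\infty)$. Then $P(\mathcal C)\to1$ if and only if $m/K\to0$.*

Measuring each subject more often can therefore destroy consistency. With $K\asymp N^{1/5}$ the condition is $m=o(n^{1/4})$, the boundary between non-dense and dense designs known from mean estimation (Zhang and Wang (2016)).

For the other criteria we need the order in which irrelevant covariates enter as $\lambda$ decreases. With $\mathcal R=\{1,\ldots,s\}$ and $\mathcal I=\{s+1,\ldots,L\}$, let
$$\Omega=f\,(\Gamma_{\mathcal{II}}-\Gamma_{\mathcal{IR}}\Gamma_{\mathcal{RR}}^{-1}\Gamma_{\mathcal{RI}}).$$
For $l\in\mathcal I$, define positive numbers $\mathsf b_l$, $\mathsf z_l$, $\kappa_l$ by
$$\mathsf b_l^2=\int\sigma^2\Omega_{ll},\qquad\mathsf z_l^2=\int\sigma^2(\Omega^{-1})_{ll},\qquad\kappa_l=\max\Big\{2\mathsf b_l,\frac{2(a-1)\mathsf b_l+\mathsf z_l}{a}\Big\}.$$

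(A6) The maximum of $\kappa_l$ over $\mathcal I$ is attained at a single index $k$.

This only excludes exact ties, and is automatic if $L=s+1$.

**Theorem 3.3.** *Assume* (A1)–(A5), *with $m$ bounded, $K$ deterministic and $K^4/n\to0$. Let $\hat\lambda$ minimize $CV$, $CV_0$ or $ACV^*$ over $0\le\lambda\le\bar\lambda$, where $\bar\lambda\in(0,\infty]$ is fixed.*

(a) *For each criterion, $\limsup P(\mathcal C)<1$. All relevant covariates are selected with probability tending to one, and $\|\hat\beta_l\|=O_p(N^{-1/2})$ for $l>s$.*

(b) *Under* (A6), *$P(\mathcal C)\to\Phi(1)$ for $CV_0$, where $\Phi$ is the standard normal distribution function. The same holds for $CV$ if also $\mathsf z_k<2\mathsf b_k$ and $\bar\lambda<\beta_{\min}/a$.*

(c) *Under* (A6), *$P(\mathcal C)\to1/2$ for $ACV^*$.*

The optimal order $K\asymp n^{1/5}$ is covered. The limits do not depend on $f$, $\Gamma$, $L$, or the error distribution. The inequality $\mathsf z_k<2\mathsf b_k$ says that the first false covariate enters on the lasso part of the penalty. It holds, for example, if the eigenvalues of $\Omega(t)$ exceed $1/2$.

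## 4. An Example

The expansions proved in Section 6 are simple when $f\equiv1$, $\sigma\equiv1$, $\Gamma\equiv I$ and $L=s+1$. The irrelevant block is then essentially a standard normal $K$-vector, soft-thresholded as a group at a level $x\sqrt K$ that increases with $\lambda$. After centering and multiplication by $N/K$, the criteria converge to
$$CV,\ ACV^*:\ \ (1-x)_+^2,\qquad\quad ACV:\ \ \min(x,1)^2-1+\frac{2}{1+2x}.$$
The second function is positive and tends to zero only as $x\to\infty$. ACV keeps charging degrees of freedom for a block that has already been deleted, and this drives $\lambda$ up until a relevant block is about to be shrunk.

The first function vanishes on $[1,\infty)$, so CV is decided on a finer scale near $x=1$. If the false coefficient has norm $r/\sqrt N>0$, the centered criteria multiplied by $N$ are approximately
$$CV:\ \ r^2-2r\zeta+2,\qquad\quad ACV^*:\ \ r^2-2r\zeta,$$
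where $\zeta\sim N(0,2)$. They take negative values when $\zeta/\sqrt2>1$ and when $\zeta>0$, respectively. The constant $2$ corresponds to the indicator term in the degrees of freedom formula of Yuan and Lin (2006).

## 5. Extensions

Theorem 3.1 holds, with the same proof, if $\Sigma$ is halved, since this only increases $F$ in Lemma 6.4. The contrast between $ACV$ and $ACV^*$ is thus due to the point at which the ridge matrix is evaluated.

ACV depends on the choice of basis. Theorem 3.1(a) remains true if $\Sigma$ is formed from ordinary B-spline coefficients; see the remark after its proof.

We have not found the exact limits in Theorem 3.3 when (A6) fails, as it does for exchangeable irrelevant covariates. Theorems 3.1, 3.2 and 3.3(a) do cover that case. The case $L\to\infty$ is not treated.

## 6. Proofs

### 6.1. Preliminaries

Choose $\beta^*_l=B^\top\gamma_l^*$ within sup-distance $\rho$ of $\beta_l$, with $\gamma^*_l=0$ for $l>s$. Put $e_{ij}=Y_{ij}-U_{ij}^\top\gamma^*$ and
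$$G_i=w_iU_i^\top U_i,\quad\hat G=\sum_iG_i,\quad G=E\hat G,\quad\xi_i=\sqrt Nw_i\sum_jU_{ij}e_{ij},\quad\xi=\sum_i\xi_i.$$
We use the scale $\theta=\sqrt N(\gamma-\gamma^*)$, $\Lambda=\sqrt N\lambda$. Then $\theta^0=\hat G^{-1}\xi$, and $\hat\theta$ minimizes
$$\theta^\top\hat G\theta-2\xi^\top\theta+2\sum_l\tau_l\|\sqrt N\gamma_l^*+\theta_l\|,\qquad\tau_l=\tfrac12p'_\Lambda(\|\sqrt N\gamma_l^*+\theta_l^0\|).\tag{6.1}$$
Suppose $\theta'$ solves this problem with other inputs $(G',\xi',\tau')$, where $G'\ge cI$. Subtracting the optimality conditions and using monotonicity of subdifferentials gives
$$\|\hat\theta-\theta'\|\le C\{\|\xi-\xi'\|+\|(\hat G-G')\hat\theta\|+\|\tau-\tau'\|\}.\tag{6.2}$$

To eliminate the relevant blocks, define
$$\hat J=(-\hat G_{\mathcal{IR}}\hat G_{\mathcal{RR}}^{-1},\,I),\quad H=\hat J\hat G\hat J^\top,\quad\eta_i=\hat J\xi_i,\quad b=\sum_i\eta_i,\quad z=H^{-1}b=\theta^0_{\mathcal I}.$$
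Let $q=L-s$. For $d\in[0,1]^q$, put
$$D=\mathrm{diag}(d_lI_K),\qquad P(d)=(I-D+HD)^{-1},\qquad R(d)=DP(d).$$
If $cI\le H\le CI$, then $P$, $R$ and their derivatives of any fixed order are uniformly bounded. Indeed, $(I-D+HD)y=g$ implies $c\|Dy\|^2\le g^\top Dy$, and $y=g+(I-H)Dy$. Note that $P(0)=I$, $P(1,\ldots,1)=H^{-1}$, and $R=(H+D^{-1}-I)^{-1}$ when all $d_l>0$.

Let $J,H_0,P_0,R_0$ be the same matrices formed from $G$. Let $\mathsf J,\Omega,\mathsf P,\mathsf R$ be those formed pointwise from $f(t)\Gamma(t)$, with $\mathsf D=\mathrm{diag}(d_l)$. Write $E_l$ for the projection on block $l$, and
$$T(\mathsf A)=\int\mathsf A(t)\otimes B(t)B(t)^\top dt,\qquad d\mu=\sigma^2(t)\|B(t)\|^2dt.$$

**Lemma 6.1.** *We have $\|B(t)\|^2\le CK$, and $K^{-1}\|B(t)\|^2dt$ converges weakly to Lebesgue measure. Uniformly over matrix functions of bounded Lipschitz norm, $T(\mathsf A)T(\mathsf A')=T(\mathsf A\mathsf A')+O(K^{-1})$.*

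**Proof.** The B-splines $\tilde B_j$ are nonnegative, sum to one, and satisfy $\|\sum c_j\tilde B_j\|^2\asymp K^{-1}\sum c_j^2$ (Schumaker (1981)). This gives the first bound.

The integral of $\|B\|^2$ over an interval of length $x$ is at least the number of B-splines supported in it, which is $Kx-O(1)$. Since the total integral is $K$, weak convergence follows.

Let $\Pi$ be the $L_2$-projection on the spline space and let $\varphi$ be Lipschitz. Comparing $\varphi\sum c_j\tilde B_j$ with $\sum\varphi(t_j)c_j\tilde B_j$, where $t_j\in\mathrm{supp}\,\tilde B_j$, gives the standard superapproximation bound
$$\|(I-\Pi)\varphi\Pi\|=\|\Pi\varphi(I-\Pi)\|\le C/K.\tag{6.3}$$
The last claim follows because $T(\mathsf A)$ is the matrix of $\Pi\mathsf A\Pi$. ∎

Hence $G=T(f\Gamma)$ has eigenvalues in $[c,C]$. Also $J,H_0,P_0,R_0$ are within $O(K^{-1})$ of $T(\mathsf J),T(\Omega),T(\mathsf P),T(\mathsf R)$, uniformly in $d$. Put $\bar\xi_i=\xi_i-E\xi_i$ and $V=\sum_iE\xi_i\xi_i^\top$.

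**Lemma 6.2.** (a) *We have $\|G_i\|\le CK/n$, $E\|\hat G-G\|^2\le CK^2/n$, $\|E\xi_i\|\le C(K+m)^{1/2}/n$, and $E\|\xi_i\|^4\le C(K+m)^2/n^2$.*

(b) *If $m\le K$, then $\|JE\xi\|\le CK^{-1/2}$. Also $V-T(\sigma^2f\Gamma)$ is nonnegative definite, with norm $O(m)$ and trace $O(m+K\rho^2)$.*

(c) *Let $m\le K$, and let $A(d)$ be nonrandom matrices that are bounded together with their derivatives up to order $q$. Then*
$$E\sup_d\Big|\sum_{i\ne i'}\bar\xi_i^\top A(d)\bar\xi_{i'}\Big|^4\le Cm^2K^2.$$

**Proof.** (a) The first two bounds follow from $\mathrm{tr}\,G_i\le CK/n$. The third holds because $E\xi_i$ is $\sqrt Nw_in_i$ times the coefficient vector of $\Pi f\Gamma(\boldsymbol\beta-\boldsymbol\beta^*)$.

Given $(\mathbf X_i,Z_i)$, the vectors $U_{ij}e_{ij}$ are i.i.d. By Bessel's inequality their conditional mean $M_i$ satisfies $E\|M_i\|^4\le C$, while $E\|U_{ij}e_{ij}\|^4\le CK^2$. Hence $E\|\xi_i\|^4\le C(m^2K^2+m^4)/N^2$.

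(b) The last $q$ components of $\boldsymbol\beta-\boldsymbol\beta^*$ vanish, so $\mathsf J\Gamma(\boldsymbol\beta-\boldsymbol\beta^*)=0$. Then (6.3) gives $\|JE\xi\|\le C\sqrt N\rho/K$. Next,
$$V=T(\sigma^2f\Gamma)+E\big[U_{11}U_{11}^\top(e_{11}-\epsilon_{11})^2\big]+\sum_iNw_i^2n_i(n_i-1)EM_iM_i^\top.$$
The second term has norm $O(\rho^2)=o(1)$, and the third has trace $O(m)$.

(c) For fixed $d$, the sum is a martingale with increments $\bar\xi_i^\top(A+A^\top)\sum_{i'<i}\bar\xi_{i'}$. For any fixed vector $g$,
$$E\Big(g^\top\sum_{i'\in S}\bar\xi_{i'}\Big)^4\le3(g^\top Vg)^2+\|g\|^4\sum_{i'}E\|\bar\xi_{i'}\|^4\le Cm^2\|g\|^4\tag{6.4}$$
for every set $S$ of subjects. Each increment thus has squared $L_4$-norm at most $CmK/n$. The inequalities of Burkholder and Minkowski give the bound for fixed $d$. Apply it to the derivatives of $A$, and use $\sup|\varphi|\le\sum_{\iota\in\{0,1\}^q}\int|\partial^\iota\varphi|$, valid for smooth $\varphi$ on the unit cube. ∎

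**Lemma 6.3.** *Under* (3.1), *the following hold with probability tending to one, uniformly in $K\in\mathcal K_n$ and $d$.*

(a) *$\|\hat G-G\|=o(1)$, $\ \|\xi\|^2+\sum_i\|\xi_i\|^2\le CK$, and $\|\sum_i\xi_i\xi_i^\top\|\le Cm$.*

(b) *Let $A$ be $P^\top E_lP$, $RHR$ or $R$, and let $\mathsf A$ be its pointwise counterpart. Then both $b^\top Ab$ and $\sum_i\eta_i^\top A\eta_i$ equal $\int\mathrm{tr}(\mathsf A\Omega)d\mu+o(K)$.*

*In particular, $\|\{P(d)b\}_l\|$, $\|b_l\|$ and $\|z_l\|$ are of exact order $\sqrt K$, and $\sum_i\|\eta_i\|^2\asymp K$.*

**Proof.** Let $A_0$ be the version of $A$ formed from $H_0$. Require that $\|\hat G-G\|\le\delta$, that the Frobenius norm of $\sum\xi_i\xi_i^\top-V$ be at most one, and that the suprema in Lemma 6.2(c) for $I$ and $J^\top A_0J$ be at most $\delta K$. These requirements fail with probability at most $C\delta^{-4}(m^2/K^2+K^2/n)$. Sum over $K$ and let $\delta\to0$ slowly.

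Part (a) follows. We also get that $\sum\xi_i\xi_i^\top-T(\sigma^2f\Gamma)$ has trace norm $o(K)$, and that $\|b-J\sum\bar\xi_i\|=o(\sqrt K)$. Both forms in (b) therefore equal $\mathrm{tr}\{A_0JT(\sigma^2f\Gamma)J^\top\}+o(K)$, and Lemma 6.1 evaluates this trace. The final claim holds because $\mathsf P\Omega\mathsf P^\top\ge cI$. ∎

Except in the proof of Theorem 3.2, we work on this event. If $\lambda\le\lambda^\circ$, the relevant blocks are unpenalized, and $\hat\theta=\theta^{or}+\hat J^\top h$, where $h$ minimizes
$$h^\top Hh-2b^\top h+2\sum_{l\in\mathcal I}\tau_l\|h_l\|.\tag{6.5}$$
With $y=b+(I-H)h$, the optimality conditions read $h_l=(1-\tau_l/\|y_l\|)_+y_l$. Equivalently,
$$y=P(d)b,\qquad h=R(d)b,\qquad d_l=(1-\tau_l/\|y_l\|)_+.\tag{6.6}$$

We shall see that every criterion has its minimizers where $\|\hat\theta\|\le C_1\sqrt K$. Enlarge $C_1$ so that this bound holds for all $\lambda\le\lambda^\circ$. Choose $C_2$ so that $C_2\sqrt K$ exceeds $\|z\|+1$, and exceeds $2\|\xi-\hat G\theta\|+2$ whenever $\|\theta\|\le2C_1\sqrt K$. There are three ranges:
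$$\text{I}:\ \Lambda\le C_2\sqrt K;\qquad\text{II}:\ C_2\sqrt K\le\Lambda\le\sqrt N\lambda^\circ;\qquad\text{III}:\ \lambda\ge\lambda^\circ,\ \|\hat\theta\|\le C_1\sqrt K.$$
The relevant blocks are nonzero in all three, since $K=o(N)$. In II and III the irrelevant blocks vanish, by the choice of $C_2$. Thus $\hat\theta=\theta^{or}$ in II, while in III the difference $\Delta=\hat\theta-\theta^{or}$ satisfies
$$\Delta_{\mathcal I}=0,\qquad\hat G_{\mathcal{RR}}\Delta_{\mathcal R}=-g,\qquad g_l=\tau_l\hat\gamma_l/\|\hat\gamma_l\|.\tag{6.7}$$

The next lemma compares the reduction in the residual sum of squares with the charge made by ACV. It is the reason no incoherence condition is needed.

**Lemma 6.4.** *Let $F=b^\top(H+\Sigma_{\mathcal{II}})^{-1}b$. Uniformly in $\lambda\le\lambda^\circ$,*
$$2b^\top h-h^\top Hh\le1.6F+o(K).$$

**Proof.** Put $s_1=h^\top Hh$ and $s_2=\sum\tau_l\|h_l\|$. Optimality gives $b^\top h=s_1+s_2$, so the left side equals $s_1+2s_2$. Since $F=\max_g\{2b^\top g-g^\top(H+\Sigma_{\mathcal{II}})g\}$,
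$$F\ge s_1+2s_2-h^\top\Sigma_{\mathcal{II}}h.$$
As $\Sigma_l=2\tau_l/\|z_l\|$, the Cauchy–Schwarz inequality gives $h^\top\Sigma_{\mathcal{II}}h\le2(s_2s_3)^{1/2}$, where
$$s_3=\sum_l\frac{\tau_l\|h_l\|^3}{\|z_l\|^2}=\sum_ld_l^3(1-d_l)\frac{\|y_l\|^4}{\|z_l\|^2}.$$

We claim that $s_3\le s_1/4+o(K)$. By Lemma 6.3(b) we may replace the quadratic forms by integrals, and then by continuity assume all $d_l>0$. With $\mathsf S=\mathsf D^{-1}-I$ and $\mathsf A=\mathsf R\Omega\mathsf R$, it suffices to show that
$$\sum_l\mathsf S_{ll}\frac{(\int\mathsf A_{ll}\,d\mu)^2}{\int(\Omega^{-1})_{ll}\,d\mu}\le\frac14\int\mathrm{tr}(\mathsf A\Omega)\,d\mu.$$
We have $\mathsf A_{ll}^2\le(\Omega^{-1})_{ll}(\mathsf A\Omega\mathsf A)_{ll}$. By Cauchy–Schwarz in $L_2(\mu)$, the left side is therefore at most $\int\mathrm{tr}(\mathsf S\mathsf A\Omega\mathsf A)d\mu$.

Put $\mathsf M=\Omega^{1/2}\mathsf R\Omega^{1/2}$. Then $\Omega^{-1/2}\mathsf S\Omega^{-1/2}=\mathsf M^{-1}-I$, so
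$$\mathrm{tr}(\mathsf S\mathsf A\Omega\mathsf A)=\mathrm{tr}(\mathsf M^3-\mathsf M^4)\le\tfrac14\mathrm{tr}\,\mathsf M^2=\tfrac14\mathrm{tr}(\mathsf A\Omega).$$
This proves the claim. As $s_2=O(K)$, it follows that
$$h^\top\Sigma_{\mathcal{II}}h\le(s_1s_2)^{1/2}+o(K)\le2^{-3/2}(s_1+2s_2)+o(K).$$
Finally, $(1-2^{-3/2})^{-1}<1.6$. ∎

### 6.2. The criterion ACV

Put $\hat\xi_i=\xi_i-G_i\hat\theta$ and $Q_i=(I-QG_i)^{-1}Q$. The Woodbury identity gives
$$N\cdot ACV=c_0+(\hat\theta-\theta^0)^\top\hat G(\hat\theta-\theta^0)+\sum_i\hat\xi_i^\top(2Q_i+Q_iG_iQ_i)\hat\xi_i,\tag{6.8}$$
where $c_0$ is free of $\lambda$. This also holds for $ACV^*$, with $Q$ padded by zeros. The $Q_i$ are nonnegative definite and bounded, and $Q_i=Q+O(K/n)$. For any $\theta$,
$$\sum_i\|G_i\theta\|^2\le C(K/n)\|\theta\|^2.\tag{6.9}$$
So (6.8) is at most $c_0+CK$ at $\lambda=0$, and minimizers of either criterion satisfy $\|\hat\theta\|\le C_1\sqrt K$.

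**Proof of Theorem 3.1(a).** It suffices to consider minimizers over $\lambda$ for each $K$. For $\lambda\le\lambda^\circ$,
$$Q=\mathrm{diag}(\hat G_{\mathcal{RR}}^{-1},0)+\hat J^\top(H+\Sigma_{\mathcal{II}})^{-1}\hat J,\tag{6.10}$$
and $(H+\Sigma_{\mathcal{II}})^{-1}=R(d')$ with $d'_l=(1+\Sigma_l)^{-1}$. Lemmas 6.3 and 6.4 give, with $c_1$ free of $\lambda$,
$$N\cdot ACV-c_1=2F-(2b^\top h-h^\top Hh)+o(K)\ge0.4F-o(K).\tag{6.11}$$
In Range I all $\Sigma_l\le C$, so $F\ge cK$. At $\lambda^\circ$ we have $h=0$ and $\Sigma_l\ge c(N/K)^{1/2}$ for $l>s$, so the left side of (6.11) is $o(K)$. Every minimizer thus lies in Range II or III, where $\mathcal C$ holds. ∎

*Remark.* B-spline coefficient vectors have norms of order $\sqrt K\|\gamma_l\|$. If they are used to form $\Sigma$, then $\Sigma=0$ throughout Range I, and the left side of (6.11) is at least $b^\top H^{-1}b-o(K)\ge cK$. At $\lambda^\circ$, in orthonormal coordinates, $\Sigma_{\mathcal{RR}}=0$ and $\Sigma_{\mathcal{II}}\ge c\sqrt NI$, so it is again $o(K)$. Hence (a) still holds.

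**Proof of Theorem 3.1(b).** We first show that $ACV$ is strictly decreasing on Range II. There $\hat\xi_i$ is constant and $\Sigma$ is proportional to $\lambda$. Its nonzero entries are at least one and of order $\omega=\Lambda/\sqrt K$. Since $Q_i=(\hat G-G_i+\Sigma)^{-1}$,
$$\lambda\frac{\partial}{\partial\lambda}(N\cdot ACV)=-2\sum_i\hat\xi_i^\top Q_i\Sigma Q_i\hat\xi_i-2\sum_i\hat\xi_i^\top Q_i\Sigma Q_iG_iQ_i\hat\xi_i.$$
The matrix $\Sigma Q_i=I-(\hat G-G_i)Q_i$ is bounded. Hence $\|Q_i\Sigma Q_i\|\le C/\omega$, and the second sum is $O(K^2/(n\omega))$.

The first sum is at least $(c/\omega)\sum_i\|\Sigma Q_i\hat\xi_i\|^2$. Now $\Sigma Q_i-\Sigma Q=\Sigma QG_iQ_i=O(K/n)$, and (6.10) gives
$$\|\Sigma Q\xi_i\|=\|(I+H\Sigma_{\mathcal{II}}^{-1})^{-1}\eta_i\|\ge c\|\eta_i\|.$$
By (6.9), the first sum is thus at least $cK/\omega$. The derivative is negative, and $\hat\lambda\ge\lambda^\circ$.

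In Range III, (6.7) gives $\tau_l\le C\|\Delta\|$ for $l\le s$. The index that defines $\lambda^\circ$ has $\tau_l\ge\sqrt N(\lambda-\lambda^\circ)/2$. So both $\lambda-\lambda^\circ$ and $\|\Sigma_{\mathcal{RR}}\|$ are $O(\|\Delta\|/\sqrt N)$.

Also $\Sigma_{\mathcal{II}}(\lambda)=(\lambda/\lambda^\circ)\Sigma_{\mathcal{II}}(\lambda^\circ)$, and $\Sigma(\lambda^\circ)Q(\lambda^\circ)$ is bounded. The resolvent identity then yields $Q(\lambda)-Q(\lambda^\circ)=O(\|\Delta\|/\sqrt N)$, and likewise for $Q_i$. Since $\hat\xi_i$ changes by $-G_i\Delta$, (6.8) and (6.9) give
$$N\{ACV(\lambda)-ACV(\lambda^\circ)\}\ge c\|\Delta\|^2-CKn^{-1/2}\|\Delta\|.\tag{6.12}$$
At a minimizer, therefore, $\|\Delta\|\le CKn^{-1/2}$. Both bounds in (b) follow. ∎

**Proof of Theorem 3.2.** Sufficiency is contained in Theorem 3.1. For necessity, pass to a subsequence with $m\ge cK$. By Lemma 6.2(a), $\|\hat G-G\|=o_p(1)$, $\|\xi\|^2=O_p(m)$, and $\sum\|\xi_i\|^2\le Cm$ with probability tending to one.

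Thus (6.8) is at most $c_0+Cm$ at $\lambda=0$. It is at least $c_0+b^\top H^{-1}b$ whenever $\hat\theta_{\mathcal I}=0$. It suffices to show that $\liminf P(\|b\|^2>Mm)>0$ for every $M$.

The random function $f\mathsf J\mathbf XZ$ has expected squared $L_2$-norm $\int f\,\mathrm{tr}(\Omega)EZ^2>0$. Hence there is a vector function $\varphi$ of unit norm with $E(\int f\varphi^\top\mathsf J\mathbf XZ)^2>0$. Let $g$ be the coefficient vector of $\Pi\varphi$. The spline $\psi_K$ with coefficients $J^\top g$ converges in $L_2$ to $\mathsf J^\top\varphi$.

Take the conditional expectation of $g^\top J\xi_i$ given $(\mathbf X_i,Z_i)$, and then its conditional variance given $\mathbf X_i$. This yields
$$\mathrm{Var}(g^\top J\xi)\ge N\sum_iw_i^2n_i^2\;E\Big(\int f\psi_K^\top\mathbf XZ\Big)^2\ge cm.$$
The fourth moments of the summands add up to $O(m^2/n)$, so Lyapunov's theorem applies. Whatever its mean, $g^\top b=g^\top J\xi+o_p(\sqrt m)$ exceeds $\sqrt{Mm}$ in absolute value with probability bounded away from zero. ∎

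### 6.3. Exact cross-validation

Assume now the conditions of Theorem 3.3. By Lemmas 6.2 and 6.3, with probability tending to one,
$$\sum_i\|\xi_i\|^4=o(1),\qquad\sum_i(g^\top\xi_i)^2\le C\|g\|^2\ \text{ for all }g,\tag{6.13}$$
and likewise for $\eta_i$. We use this together with
$$\|y\|-\|y-w\|=\frac{y^\top w}{\|y\|}+O\Big(\frac{\|w\|^2}{\sqrt K}\Big)\qquad(\|y\|\ge c\sqrt K,\ \|w\|\le1).\tag{6.14}$$
Put $\bar\eta_i=J\bar\xi_i$ and $\bar b=\sum\bar\eta_i$. Since $\hat J-J=O_p(K/\sqrt n)$,
$$\|b-\bar b\|^2+\sum_i\|\eta_i-\bar\eta_i\|^2=O_p(K^{-1}).\tag{6.15}$$
For $l\in\mathcal I$, define
$$S_l=\sum_{i\ne i'}\bar\eta_{il}^\top\bar\eta_{i'l},\qquad\zeta_l=\frac{S_l}{\|b_l\|},\qquad v_l=\sum_i\frac{(b_l^\top\eta_{il})^2}{\|b_l\|^2}.$$

**Lemma 6.5.** *With probability tending to one, $c\le v_l\le C$. Each $\zeta_l/\sqrt{2v_l}$ converges in law to $N(0,1)$, and $\liminf P(\min_l\zeta_l>M)>0$ for every $M$.*

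**Proof.** By Lemma 6.2, $\bar V=\mathrm{Cov}(\bar b)$ has eigenvalues in $[c,C]$, and $S_l=\|\bar b_l\|^2-\mathrm{tr}\,\bar V_{ll}+o_p(1)$. Using also (6.15),
$$\|b_l\|^2v_l=\bar b_l^\top\bar V_{ll}\bar b_l+o_p(K)=\mathrm{tr}\,\bar V_{ll}^2+o_p(K).$$

We use the following theorem of Bentkus (2005). If a sum of independent centered vectors $W_i\in\mathbb R^p$ has identity covariance, then its law differs from $N(0,I)$ by at most $Cp^{1/4}\sum E\|W_i\|^3$ on every convex set. For $\bar V^{-1/2}\bar b$ this bound is $O(K^{7/4}/\sqrt n)=o(1)$. The sets $\{\|\bar b_l\|^2\le x_l\text{ for all }l\}$ are convex, so we may take $\bar b$ to be Gaussian.

Then $\sum_lg_l\|\bar b_l\|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are bounded, and their squares sum to order $K\|g\|^2$. Hence $S_l/(2\,\mathrm{tr}\,\bar V_{ll}^2)^{1/2}\to N(0,1)$, and every subsequential limit of the tight vector $K^{-1/2}(S_l)_{l\in\mathcal I}$ is a nonsingular normal. ∎

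**Lemma 6.6.** *The minimizers of $CV$, $CV_0$ and $ACV^*$ lie in Ranges* I–III. *Let $\Psi$ be $N$ times the criterion, minus a suitable quantity free of $\lambda$. The following hold uniformly in $\lambda$, with probability tending to one.*

(a) *In Range* I, *for some $\chi=\chi(\lambda)$ with $|\chi|\le C$,*
$$\Psi=h^\top Hh-2\sum_l\|h_l\|\zeta_l+2\chi+o_p(1+\|h\|^2).\tag{6.16}$$
*For $ACV^*$, $\chi=0$ and the remainder is $o_p(\|h\|+\|h\|^2)$.*

(b) *In Range* II, *$\Psi=o(1)$, and $\Psi=0$ for $ACV^*$.*

(c) *In Range* III, *$\Psi\ge-C$, and $\Psi\ge-o(1)$ for $CV_0$ and $ACV^*$.*

**Proof.** *Step 1: a quadratic form.* Let $W(d)=\sum_{i\ne i'}\eta_i^\top R(d)\eta_{i'}$. We have $\|R\|\le C\|d\|$ and $\|R-R_0\|\le C\|d\|\|\hat G-G\|$. By (6.15), replacing $\eta_i$ and $R$ by $\bar\eta_i$ and $R_0$ changes $W$ by $O_p(\|d\|)$.

Now $R_0(0)=0$ and $\partial_lR_0(0)=E_l$. Taylor's theorem, with Lemma 6.2(c) applied to the second derivatives, gives
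$$W(d)=\sum_ld_lS_l+O_p(\|d\|+\sqrt K\|d\|^2).$$
By (6.6), $\|d\|\le C\|h\|/\sqrt K$ and $d_l=\|h_l\|/\|b_l\|+O(\|h\|^2/K)$. Therefore
$$W(d)=\sum_l\|h_l\|\zeta_l+o_p(\|h\|+\|h\|^2).\tag{6.17}$$

*Step 2: the criterion $ACV^*$.* For $\lambda\le\lambda^\circ$, (6.10) holds with $R(d)$ in place of $(H+\Sigma_{\mathcal{II}})^{-1}$, and $\hat\theta=\theta^{or}+\hat J^\top R(d)b$. The last sum in (6.8), minus $2\sum\xi_i^\top Q\xi_i$, is thus a smooth function of $d$. Every term of its gradient contains a factor $G_i$, so by (6.9) the gradient is $O(K^{3/2}/\sqrt n)=o(1)$.

Subtracting the value at $d=0$ gives $\Psi=h^\top Hh-2W(d)+o(\|d\|)$, which proves (a) and (b). In Range III, $Q(\lambda)-Q(\lambda^\circ)=O(\|\Delta\|/\sqrt N)$ by (6.7). So (6.12) holds for $ACV^*$ and gives (c).

*Step 3: deleting a subject.* Let $\theta^{[i]}$ be the deleted fit. Up to a constant, $N$ times $CV$ or $CV_0$ is
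$$\sum_i\big(\theta^{[i]\top}G_i\theta^{[i]}-2\xi_i^\top\theta^{[i]}\big).\tag{6.18}$$
Let $\theta^{(i)}$ solve (6.1) with inputs $(\hat G,\xi-\xi_i,\tau^{(i)})$. Here $\tau^{(i)}=\tau$ for $CV_0$, while for $CV$ it is computed from the initial value $\hat G^{-1}(\xi-\xi_i)$. By (6.13) and (6.14),
$$\|\tau^{(i)}-\tau\|\le C\|\xi_i\|,\qquad\sum_i\|\tau^{(i)}-\tau\|^2\le C.\tag{6.19}$$
Applying (6.2) at both stages gives
$$\|\theta^{(i)}-\hat\theta\|\le C\|\xi_i\|,\qquad\|\theta^{[i]}-\theta^{(i)}\|\le C(K/n)(\|\hat\theta\|+\sqrt K).$$
Hence $\sum_i\|\theta^{[i]}-\hat\theta\|^2\le CK+o(\|\hat\theta\|^2)$. By Cauchy–Schwarz, (6.18) lies between $c\|\hat\theta\|^2-CK$ and $C\|\hat\theta\|^2+CK$. Comparison with $\lambda=0$ shows that minimizers satisfy $\|\hat\theta\|\le C_1\sqrt K$.

Under this bound, the same estimates and $\sum\|\xi_i\|\le C\sqrt{nK}$ show that (6.18) equals
$$\hat\theta^\top\hat G\hat\theta-2\sum_i\xi_i^\top\theta^{(i)}+O(K^2/\sqrt n).$$
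To define $\Psi$, subtract the first two terms evaluated at $\theta^{or}$ and $(\hat G_{\mathcal{RR}}^{-1}(\xi-\xi_i)_{\mathcal R},0)$.

In Ranges II and III, the irrelevant blocks of $\theta^{(i)}$ vanish by the choice of $C_2$. With $g$ as in (6.7) and $g^{(i)}$ its analogue for $\theta^{(i)}$,
$$\Psi=g^\top\hat G_{\mathcal{RR}}^{-1}g+2\sum_i\xi_{i\mathcal R}^\top\hat G_{\mathcal{RR}}^{-1}(g^{(i)}-g)+o(1).\tag{6.20}$$
The unit vectors in $g$ change by $O(\|\xi_i\|/\sqrt N)$, and $\tau_l^{(i)}=O(\sqrt K)$ for $l\le s$. This contributes $O(K^{3/2}/\sqrt N)=o(1)$ to the sum. The change in $\tau$ contributes zero for $CV_0$, and $O(1)$ for $CV$ by (6.13) and (6.19).

This proves (b) and (c), with one convention. For $CV$, we count the end segment $\sqrt N(\lambda^\circ-\lambda)\le1$ of Range II as part of Range III. On the rest of Range II, $g=g^{(i)}=0$.

*Step 4: Range* I. Let $h^{(i)}$ solve (6.5) with inputs $(b-\eta_i,\tau^{(i)})$, and let $y^{(i)},d^{(i)}$ be as in (6.6). Then
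$$\Psi=h^\top Hh-2\sum_i\eta_i^\top h^{(i)}+o(1).$$
Put $\tilde y^{(i)}=P(d)(b-\eta_i)$ and $\tilde h^{(i)}=R(d)(b-\eta_i)$. Since $\sum\eta_i^\top\tilde h^{(i)}=W(d)$, (6.17) gives (6.16) with
$$\chi=\sum_i\eta_i^\top(\tilde h^{(i)}-h^{(i)}).$$

By (6.6), $\tilde h^{(i)}$ is the exact solution of (6.5) with input $b-\eta_i$ and thresholds
$$\tilde\tau_l^{(i)}=\tau_l\|\tilde y_l^{(i)}\|/\|y_l\|.$$
Let $\delta_i=\|\tilde\tau^{(i)}-\tau^{(i)}\|$. As $\tau_l/\|y_l\|\le C$, (6.13), (6.14) and (6.19) give $\sum\delta_i^2\le C$ and $\max\delta_i=o(1)$. By (6.2), $h^{(i)}-\tilde h^{(i)}$ and $y^{(i)}-\tilde y^{(i)}$ are $O(\delta_i)$. Hence $\|d^{(i)}-d\|\le C\delta_i/\sqrt K$.

Expanding $R(d^{(i)})$ about $d$ now gives
$$\chi=\sum_l\sum_i(d_l-d_l^{(i)})\,\eta_i^\top\partial_lR(d)\,b+o(1),\tag{6.21}$$
the remainder being at most $CK^{-1/2}\sum_i(\|\eta_i\|\delta_i^2+\|\eta_i\|^2\delta_i)$. Cauchy–Schwarz and (6.13) yield $|\chi|\le C$. ∎

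Under (A6), put
$$u=b_k/\|b_k\|,\qquad\alpha=u^\top H_{kk}u,\qquad x_i=u^\top\eta_{ik},\qquad v_-=\sum_ix_i^2\,I(x_i<0).$$
Then $v_k=\sum x_i^2$. The next lemma describes how $\chi$ jumps when covariate $k$ enters.

**Lemma 6.7.** *Assume* (A6) *and fix $0<\varepsilon<M$. Uniformly over Range* I *with $\|h\|\le M$, only $h_k$ can be nonzero, and $h^\top Hh=\{\alpha+o(1)\}\|h\|^2$. For $CV_0$, and for $CV$ if $\mathsf z_k<2\mathsf b_k$,*
$$\alpha\chi\ge-o(1);\qquad\alpha\chi\ge v_--o(1)\ \text{ if }h\ne0;\qquad\alpha\chi=v_k+o(1)\ \text{ if }\|h\|\ge\varepsilon.$$
*Moreover, $v_-$ is bounded away from zero in probability.*

**Proof.** By Lemmas 6.1 and 6.3, $\|b_l\|/\sqrt K\to\mathsf b_l$ and $\|z_l\|/\sqrt K\to\mathsf z_l$. For $x>0$, the inequality $\tau_l\ge x$ is equivalent to
$$\Lambda\ge\max\{2x,\ (2(a-1)x+\|z_l\|)/a\}.$$
Optimality gives $\tau_k\ge\|b_k\|-CM$, so $\Lambda\ge\{\kappa_k-o(1)\}\sqrt K$. By (A6), $\tau_l\ge\|b_l\|+c\sqrt K$ for $l\ne k$. These blocks therefore vanish in $h$, $\tilde h^{(i)}$ and $h^{(i)}$.

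If $h_k\ne0$, its direction is that of $b_k-H_{kk}h_k$, which is $u+o(1)$. This proves the first assertion. If $\mathsf z_k<2\mathsf b_k$, then $\Lambda\ge\|z_k\|+c\sqrt K$, so $\tau_k^{(i)}=\tau_k$ for $CV$ as well as for $CV_0$.

If $\tau_k>\|b_k\|+1$, all these fits vanish and $\chi=0$. Otherwise $\tau_k/\|y_k\|\to1$. Since $d=O(K^{-1/2})$, we have $P(d)=I+o(1)$ and $\partial_kR(d)=E_k+o(1)$. By (6.13) and (6.14), both
$$\tau_k-\tilde\tau_k^{(i)}\qquad\text{and}\qquad\eta_i^\top\partial_kR(d)b/\|b_k\|\tag{6.22}$$
equal $x_i$, up to errors whose squares sum to $o(1)$.

Let $r_i(x)$ be the norm of the solution of the one-block problem with matrix $H_{kk}$, input $b_k-\eta_{ik}$ and threshold $x$. Consider $x$ between $\tilde\tau_k^{(i)}$ and $\tau_k$, where $r_i\le M+1$. Where $r_i>0$, the solution has direction $w=u+o(1)$, and differentiating its optimality condition gives
$$r_i'(x)=-w^\top\{H_{kk}+(x/r_i)(I-ww^\top)\}^{-1}w=-\alpha^{-1}+o(1),$$
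because $x/r_i\ge c\sqrt K$.

Let $\phi_i\in[0,1]$ be the fraction of this segment on which $r_i>0$, with $\phi_i=1$ if the segment is a point. We have $d_k=r_i(\tilde\tau_k^{(i)})/\|\tilde y_k^{(i)}\|$ and $d_k^{(i)}=r_i(\tau_k)/\|y_k^{(i)}\|$. Hence
$$\|b_k\|(d_k-d_k^{(i)})=\alpha^{-1}\phi_i(\tau_k-\tilde\tau_k^{(i)})+o(\delta_i).$$
By (6.21) and (6.22), $\alpha\chi=\sum_i\phi_ix_i^2+o(1)$.

If $\|h\|\ge\varepsilon$, then every $\phi_i=1$. If only $h\ne0$, then $\tilde h^{(i)}\ne0$, and monotonicity of $r_i$ gives $\phi_i=1$ whenever $\tau_k\le\tilde\tau_k^{(i)}$. In view of (6.22), the three statements about $\chi$ follow.

Finally, put $\bar x_i=\bar\eta_{ik}^\top(\bar b_k-\bar\eta_{ik})/\|b_k\|$. By (6.15), $\sum(x_i-\bar x_i)^2=o_p(1)$. Also $\sum\bar x_i=\zeta_k=O_p(1)$, and (6.4) gives $\sum\bar x_i^4=O_p(1/n)$. By Hölder's inequality,
$$n^{-1/2}\sum_i|\bar x_i|\ge\Big(\sum_i\bar x_i^2\Big)^{3/2}\Big(n\sum_i\bar x_i^4\Big)^{-1/2},$$
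which is bounded away from zero in probability. Since
$$\sum_i\bar x_i^2\,I(\bar x_i<0)\ge\frac1{4n}\Big(\sum_i|\bar x_i|-\zeta_k\Big)^2,$$
the same is true of $v_-$. ∎

**Proof of Theorem 3.3(a).** By Lemma 6.6(b), the minimum of $\Psi$ is at most $o(1)$. So (6.16) gives $\|h\|=O_p(1)$ at any minimizer in Range I. This proves the second sentence of (a).

By Lemma 6.6, $\Psi\ge-C$ wherever the selected model is correct in Ranges I–III. The path $h$ is continuous and runs from $z$ to $0$ across Range I, so $\|h\|=1$ somewhere. On the event $\{\min_l\zeta_l>M\}$, at that point $\Psi\le C-2M+o_p(1)$. For large $M$ the minimizer therefore overfits, and by Lemma 6.5 this event has probability bounded away from zero. ∎

**Proof of Theorem 3.3(b).** We may restrict Range I to $r=\|h\|\le M$, at a cost in probability that vanishes as $M\to\infty$. For $CV$, the bound on $\bar\lambda$ excludes Range III. By Lemmas 6.6 and 6.7, the infimum of $\Psi$ over correctly selecting $\lambda$ is then $o_p(1)$. For $r\ge\varepsilon$,
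$$\alpha\Psi=(\alpha r-\zeta_k)^2+2v_k-\zeta_k^2+o_p(1).$$
For $0<r<\varepsilon$,
$$\alpha\Psi\ge2v_--C\varepsilon|\zeta_k|-o_p(1).$$
The last bound is positive and bounded away from zero, with probability arbitrarily close to one, when $\varepsilon$ is small.

Fix $\delta\in(0,1)$. If $\zeta_k>(1+\delta)\sqrt{2v_k}$, the point of the path with $r=\zeta_k/\alpha$ has $\Psi\le-c\delta+o_p(1)$, and the minimizer overfits. If $\zeta_k<(1-\delta)\sqrt{2v_k}$, then $\Psi\ge c\delta-o_p(1)$ for all $r\ge\varepsilon$, and the minimizer selects correctly. Apply Lemma 6.5, and let $\varepsilon\to0$, $M\to\infty$ and $\delta\to0$. This gives $P(\mathcal C)\to\Phi(1)$. ∎

**Proof of Theorem 3.3(c).** Again restrict to $r\le M$. By Lemmas 6.6 and 6.7, $\Psi=r\{\alpha r-2\zeta_k+o_p(1)\}$ uniformly. The infimum of $\Psi$ over correctly selecting $\lambda$ lies between $-o(1)$ and $0$.

If $\zeta_k<-\delta$, then $\Psi>0$ for every $r>0$, and the selection is correct. If $\zeta_k>\delta$, the choice $r=\zeta_k/\alpha$ gives $\Psi\le-c\delta^2+o_p(1)$, and the minimizer overfits. By Lemma 6.5, $P(\mathcal C)\to1/2$. ∎

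## References

Bellec, P. C. (2025). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. Preprint.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* **49**, 311-323.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Leng, C., Lin, Y. and Wahba, G. (2006). A note on the lasso and related procedures in model selection. *Statist. Sinica* **16**, 1273-1284.

Lian, H. (2012). Variable selection for high-dimensional generalized varying-coefficient models. *Statist. Sinica* **22**, 1563-1588.

Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D. P., Yang, H. and Zhang, W. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.

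Noh, H. S. and Park, B. U. (2010). Sparse varying coefficient models for longitudinal data. *Statist. Sinica* **20**, 1183-1202.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *J. Roy. Statist. Soc. Ser. B* **53**, 233-243.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88**, 486-494.

Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika* **94**, 553-568.

Wang, H. and Xia, Y. (2009). Shrinkage estimation of the varying coefficient model. *J. Amer. Statist. Assoc.* **104**, 747-757.

Wang, L., Li, H. and Huang, J. Z. (2008). Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *J. Amer. Statist. Assoc.* **103**, 1556-1569.

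Wilson, A., Kasy, M. and Mackey, L. (2020). Approximate cross-validation: guarantees for model assessment and selection. In *Proceedings of AISTATS 2020*.

Xu, G. and Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. *Ann. Statist.* **40**, 3003-3030.

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electron. J. Statist.* **9**, 869-897.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. Ser. B* **68**, 49-67.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281-2321.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models (with discussion). *Ann. Statist.* **36**, 1509-1566.
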